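\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\floatstyle{ruled}
\newfloat{algorithm}{htb}{alg}
\floatname{algorithm}{Algorithm}

\newcommand{\ms}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{An asymptotic approximation scheme for scheduling arc shutdowns in arbitrary networks with an arbitrary job limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each arc in a given set $J$ of arcs of a capacitated directed network has to be shut for one of $T$ time periods. At most $K$ arcs may be shut per period, and the total flow from a source to a sink is to be maximized. We give a randomized algorithm that finds, for every network, all $K$ and $T$, and $0<\eps\le1/2$, a schedule of value at least $(1-\eps)z^*-\eps^{-C}F_0$. Here $z^*$ is the optimum, $F_0$ is the maximum flow in a single period without outages, and $C$ is a very large absolute constant. The expected run-time is polynomial in the input size and $\log(1/\eps)$. The algorithm rests on a structural theorem: if each arc of $J$ on its own can be shut while a flow of value $D$ remains, then an $\eps^{C}$ fraction of $J$ can be shut simultaneously while a flow of value $(1-\eps)D$ remains. This fraction depends neither on the size of the network nor on its capacities.

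\medskip
\noindent{\small AMS Classification: 90B10, 90B35, 90C27, 68W25}
\end{abstract}

\section*{Introduction}

The throughput that a network loses to maintenance depends on which arcs are out of service together. Boland, Kalinowski, Waterer and Zheng~\cite{BKWZ} introduced the resulting scheduling problem, which arose in the planning of a coal export chain. Jobs of unit length were studied in~\cite{BKKK}, and Boland, Kalinowski and Kaur~\cite{BKK} added a limit on the number of jobs per period in order to model scarce crews and machines. The present paper is about this last version, Maximum Flow Arc Shutdown Scheduling (\textsc{MFASS}).

An instance consists of a directed network $N=(V,A,s,t,u)$ with nonnegative rational capacities, a set $J\subseteq A$ of \emph{jobs}, a time horizon $T$ and a job limit $K$. For $S\subseteq J$, let $F(S)$ be the maximum value of an $s$-$t$ flow that is zero on $S$, and put $F_0=F(\varnothing)$ and $F_a=F(\{a\})$. A \emph{schedule} is a partition of $J$ into sets $S_1,\dots,S_T$ of size at most $K$, some of which may be empty. Its \emph{throughput} is $\sum_iF(S_i)$, and $z^*$ denotes the largest throughput. We assume $K\le|J|\le KT$. As no more than $|J|$ periods can contain a job, we may also assume $T\le|J|$.

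The problem is polynomial for $K=2$ and strongly NP-hard for $K=3$~\cite{BKK}. On series-parallel networks, \cite{BKK} gives an FPTAS for fixed $T$ and a PTAS for $K=|J|$. The PTAS uses an observation from~\cite{BKKK} that holds in every network: without a job limit, doing all jobs in one period costs at most $F_0$ compared with the optimum. So the problem without a limit becomes easy to approximate as the horizon grows. With a limit, this schedule is infeasible, and each period may have to take a $1/T$ fraction of all jobs. It is not clear that such a large set can be shut without destroying almost all of the flow, even if every single job is harmless. Our first result says that it can. We call $J$ \emph{$D$-safe} if $F_a\ge D$ for all $a\in J$.

\begin{theorem}\label{thm:structure}
There is an absolute constant $C$ with the following property. If $J$ is a $D$-safe set of arcs in a directed network and $0<\eps\le1/2$, then there is a set $S\subseteq J$ with
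\[|S|\ge\eps^C|J|\qquad\text{and}\qquad F(S)\ge(1-\eps)D.\]
A randomized algorithm finds such a set in expected time polynomial in the input size and $\log(1/\eps)$.
\end{theorem}

Consequently, up to the factor $1-\eps$, the loss of a bounded number of periods suffices for every job limit.

\begin{theorem}\label{thm:scheme}
For every instance of \textsc{MFASS} and $0<\eps\le1/2$, a schedule with throughput at least
\[(1-\eps)z^*-\eps^{-C}F_0\]
can be found by a randomized algorithm in expected time polynomial in the input size and $\log(1/\eps)$.
\end{theorem}

In both theorems the output is always correct, and only the run-time is random. The constant $C$ and the degree of the polynomial are very large, and the guarantee is informative only when $z^*$ is large compared with $F_0$. Table~\ref{tab:results} compares Theorem~\ref{thm:scheme} with the published guarantees known to us.

\begin{table}[htb]
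\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llll@{}}\toprule
Network & $K$ & $T$ & Guarantee\\\midrule
arbitrary & $2$ & arbitrary & exact~\cite{BKK}\\
series-parallel & arbitrary & fixed & FPTAS~\cite{BKK}\\
series-parallel & $|J|$ & arbitrary & PTAS~\cite{BKK}\\
arbitrary & $|J|$ & arbitrary & $(1-1/T)z^*$~\cite{BKKK}\\
arbitrary & arbitrary & arbitrary & $(1-\eps)z^*-\eps^{-C}F_0$ (Theorem~\ref{thm:scheme})\\\bottomrule
\end{tabular}
\caption{Algorithmic results for \textsc{MFASS}.}\label{tab:results}
\end{table}

For unit capacities, a statement like Theorem~\ref{thm:structure} follows from the integrality of flows, which is also the basis of the unit capacity result in~\cite{BKKK}. The difficulty lies in capacities of many different orders of magnitude. Random sampling preserves the cuts of highly connected undirected graphs~\cite{Karger}, but it fails here, since on a few long parallel paths a random set of jobs meets every path. Related questions concern arc-disjoint flows~\cite{BB} and maintenance with time windows, for which Abed \emph{et al.}~\cite{Abed} prove strong inapproximability results.

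Our proof is an induction on the number of jobs that loses nothing in the inductive step. Applying the induction hypothesis repeatedly, we can shut a much larger fraction of the jobs in a short piece of the network, at the price of leaving only a tiny constant flow across it. We then show that either the theorem holds for a direct reason, or many jobs lie in such pieces, arranged along a line, and a constant share of the flow bypasses each piece. The tiny flows keep the line connected, and this allows us to recover most of the bypassing flow up to a fixed factor. Several tools are adaptations of known ideas. The traps in Section~\ref{sec:line} are modelled on expander trimming~\cite{SW}. Revising a decomposition only when a cut refutes it is in the spirit of the cut-matching game~\cite{KRV}. Lemma~\ref{lem:thin} uses a random walk with barriers, as in constructive discrepancy theory~\cite{LM}.

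In Section~\ref{sec:scheme} we derive both theorems from a version with fixed constants, Proposition~\ref{prop:main}. Section~\ref{sec:aux} contains auxiliary results. Section~\ref{sec:tree} establishes the alternative just described, and Section~\ref{sec:line} deals with the line. The proof of Proposition~\ref{prop:main} is completed in Section~\ref{sec:proof}.

\section{The approximation scheme}\label{sec:scheme}

Throughout the paper $c=10^{-6}$.

\begin{proposition}\label{prop:main}
There is an absolute constant $p>0$ such that for every $D$-safe set $J$ we can find, in expected polynomial time, a set $S\subseteq J$ with $|S|\ge p|J|$ and $F(S)\ge cD$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
We construct sets $J=S^0\supseteq S^1\supseteq\cdots$ with $|S^j|\ge p^j|J|$, together with flows $f^j$ of value $D-(1-c)^jD$ that vanish on $S^j$. We start with $f^0=0$.

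For $a\in S^j$, let $f$ be a flow of value $D$ that vanishes on $a$. Then $f-f^j$ is a flow of value $(1-c)^jD$ in the residual network of $f^j$, and it does not use $a$. So $S^j$ is $(1-c)^jD$-safe in the residual network. Proposition~\ref{prop:main} gives $S^{j+1}$ and a residual flow of value $c(1-c)^jD$ that avoids $S^{j+1}$. We add this flow to $f^j$. The arcs of $S^j$ have no reverse residual capacity, so the sum $f^{j+1}$ vanishes on $S^{j+1}$.

After $\lceil c^{-1}\ln(1/\eps)\rceil$ rounds the flow has value at least $(1-\eps)D$. The theorem follows with $C=\lceil2c^{-1}\ln(1/p)\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
Add dummy jobs of capacity zero until $|J|=KT$. Number the jobs by non-increasing $F_a$, and let $\Phi_i$ be the value $F_a$ of job number $iK$. In any schedule, the $i$ best periods contain $iK$ jobs, so one of them contains a job numbered at least $iK$. The $i$-th best period therefore has flow at most $\Phi_i$, and
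\begin{equation}\label{eq:upper}
z^*\le\Phi_1+\dots+\Phi_T.
\end{equation}

Let $r=\lceil\eps^{-C}\rceil$. For $i=1,\dots,T-r+1$, consider the jobs among the first $(i+r-1)K$ that have not yet been scheduled. There are $rK$ of them, and they form a $\Phi_{i+r-1}$-safe set. By Theorem~\ref{thm:structure} we can choose $K$ of them for period $i$ such that the flow in this period is at least $(1-\eps)\Phi_{i+r-1}$. The other periods are filled arbitrarily. The throughput is at least
\[(1-\eps)\sum_{i=r}^T\Phi_i\ge(1-\eps)\sum_{i=1}^T\Phi_i-(r-1)F_0.\qedhere\]
\end{proof}

Taking $\eps$ of order $T^{-1/(C+1)}$ gives a purely additive bound.

\begin{corollary}
There is an absolute constant $\alpha>0$ such that a schedule with throughput at least $z^*-O(T^{1-\alpha})F_0$ can be found in expected polynomial time.
\end{corollary}

If the horizon is flexible, every period can be given a guarantee.

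\begin{corollary}\label{cor:demand}
Let $J$ be $D$-safe, $0<\eps\le1/2$ and $r=\lceil\eps^{-C}\rceil$. Then all jobs can be done in at most $|J|/K+r(1+\ln K)$ periods, each with at most $K$ jobs and flow at least $(1-\eps)D$.
\end{corollary}
\begin{proof}
While at least $rK$ jobs are left, Theorem~\ref{thm:structure} fills a period completely. After that, each period takes at least a $1/r$ fraction of what is left. So after $\lceil r\ln K\rceil$ further periods fewer than $r$ jobs remain, and these are done one at a time.
\end{proof}

\begin{example}
Let $N$ consist of $\ell+1$ parallel jobs of unit capacity, so that $J$ is $\ell$-safe. Then $F(S)\ge(1-\eps)\ell$ forces $|S|\le\eps\ell+1$. Hence the fraction in Theorem~\ref{thm:structure} cannot exceed $\eps$, and a polynomial dependence on $\eps$ is the correct form. For odd $\ell$, $T=2$ and $K=(\ell+1)/2$, the bound~\eqref{eq:upper} is $2\ell$ while $z^*=\ell+1$. So an additive term is unavoidable in a comparison with this bound.
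\end{example}

\begin{remark}
Theorem~\ref{thm:scheme} also holds for period-dependent limits as considered in~\cite{BKK}. Order the periods such that $1\le K_1\le\dots\le K_T$, let $\Phi_i$ be the value of job number $K_1+\dots+K_i$, and fill period $i$ from the first $K_1+\dots+K_{i+r-1}$ jobs. At least $rK_i$ of these are still available.
\end{remark}

\section{Auxiliary results}\label{sec:aux}

\subsection{More jobs and less flow}

We begin with the usual capping argument for multiroute flows~\cite{Kishimoto}.

\begin{lemma}\label{lem:half}
If $J\neq\varnothing$ is $D$-safe, then we can compute an acyclic flow $x$ of value $D$ with $x_a\le D/2$ for all $a\in J$.
\end{lemma}
\begin{proof}
Reduce the capacity of every job $a$ to $\min\{u_a,D/2\}$. A cut with two reduced jobs has capacity at least $D$. In a cut with at most one reduced job, the other arcs have capacity at least $D$, because $J$ is $D$-safe.
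\end{proof}

The ratio $1/2$ can be made arbitrarily small on a fixed fraction of the jobs.

\begin{lemma}\label{lem:small}
Let $\theta\le1/10$ be a constant such that $2/\theta$ is a positive integer. There is a constant $v(\theta)>0$ with the following property. Given an acyclic flow $x$ of value $1$ with $x_a\le1/2$ on $J$, we can compute a flow $y\le x$ of some value $\nu\ge v(\theta)$ such that $y_a\le\theta\nu$ for at least $|J|/6$ jobs.
\end{lemma}
\begin{proof}
Let $n=|J|$ and $\beta=\theta^2/2$. For an acyclic flow $z$ of value $1$, call a job \emph{fractional} if $\theta<z_a<1-\theta$. Suppose that at least $n/8$ jobs are fractional, and decompose $z$ into paths.

Among any $2/\theta$ fractional jobs, there are two that lie together on paths of total value at least $\beta$. Indeed, choose for each of them paths of total value $\theta$ through it. These values sum to $2$, so the pairwise overlaps sum to at least $1$, and there are at most $2/\theta^2$ pairs. Join any two fractional jobs that share a value of at least $\beta$ by an arc from the earlier to the later one. This digraph is acyclic, and its independent sets have size less than $2/\theta$. Jobs at which the longest incoming paths have the same length are independent, so the digraph has a path $a_1,\dots,a_q$ with $q\ge\theta n/16$.

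We send $\beta$ units from $s$ through $a_1,\dots,a_q$ to $t$. Between $a_i$ and $a_{i+1}$ we use the paths shared by these two jobs, and at the two ends we use paths through $a_1$ and through $a_q$. Different portions have no common arc because $z$ is acyclic. Thus $z=\beta z'+(1-\beta)z''$ for two flows $z',z''$ of value $1$ with $z'_{a_i}=1$ for all $i$. Replace $z$ by $z'$ with probability $\beta$, and by $z''$ otherwise. This preserves the expectation of $z$, and it increases the expectation of $\sum_{a\in J}z_a^2$ by at least $\beta\theta^2q\ge\theta^5n/32$.

Start with $z=x$ and repeat this step until fewer than $n/8$ jobs are fractional, but at most $256\theta^{-5}$ times. Since $\sum_{a\in J}z_a^2\le n$, the probability that at least $n/8$ jobs are fractional at the end is at most $1/8$. So the expected final number of fractional jobs is at most $n/4$. By Markov's inequality, the expected number of jobs with $z_a\ge1-\theta$ is at most $5n/9$. Hence some outcome $z$ has $z_a\le\theta$ for at least $n/6$ jobs, and we find it by enumerating the constantly many outcomes. Its probability $\nu$ is at least $\beta^{256\theta^{-5}}$, and $y=\nu z\le x$.
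\end{proof}

Put $M=10^6$. In the next lemma it is essential that $\kappa$ does not depend on $p$.

\begin{lemma}\label{lem:amplify}
There is an absolute constant $\kappa\in(0,1/4]$ with the following property. Let $p\le1/(12M)$, and suppose that the statement of Proposition~\ref{prop:main} holds with this $p$ for at most $n$ jobs. If $J$ is $\frac25$-safe and $|J|\le n$, then with at most $12M$ applications of this statement we can find $S\subseteq J$ with $|S|\ge Mp|J|$ and $F(S)\ge\kappa$.
\end{lemma}
\begin{proof}
Let $\theta=(c/2)^{12M}$. Lemmas~\ref{lem:half} and~\ref{lem:small} give a flow $y^0$ of value $\nu\ge\frac25v(\theta)$ and a set $J'\subseteq J$ with $|J'|\ge|J|/6$ and $y^0_a\le\theta\nu$ on $J'$.

Let $j<12M$, and suppose that $y^j\le y^0$ has value $\nu_j=(c/2)^j\nu$. As $\theta\nu\le\nu_j/2$, the set $J'$ is $(\nu_j/2)$-safe for the capacities $y^j$. So we can select a $p$ fraction of the jobs of $J'$ that have not been selected before, and a flow $y^{j+1}\le y^j$ of value $\nu_{j+1}$ that avoids them. The last flow avoids all selected jobs, and their number is at least
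\[\bigl(1-(1-p)^{12M}\bigr)|J'|\ge6Mp|J'|\ge Mp|J|.\]
We take $\kappa=\frac25v(\theta)\,\theta$.
\end{proof}

\subsection{Thinning a flow}

Consider a flow $y$ from $0$ to $m$ on the nodes $0,1,\dots,m$, in which every arc $(i,j)$ has $i<j$. The \emph{gap} $\ell$ lies between the nodes $\ell$ and $\ell+1$, and the arc $(i,j)$ \emph{crosses} it if $i\le\ell<j$.

\begin{lemma}\label{lem:thin}
For every $\lambda\in(0,1/4]$ there is $b(\lambda)>0$ with the following property. Let $y$ have value at most $1$, and let $I$ be a set of inner nodes with weights $w\ge0$, each of which has inflow at most $b(\lambda)$. In expected polynomial time we can find numbers $\xi_i\in\{0,1,2\}$, with $\xi_i=1$ for $i\notin I$, such that the nodes with $\xi_i=0$ have weight at least $w(I)/8$ and
\[\Delta(\ell):=\sum_{i\le\ell<j}(\xi_i\xi_j-1)y_{ij}\]
satisfies $|\Delta(\ell)|\le\lambda$ for every gap $\ell$.
\end{lemma}
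\begin{proof}
Write $b=b(\lambda)$, and assume $8b^{1/3}<\lambda$. Order $I$ by non-increasing weight. Let $\varphi_k(\ell)$ be the flow on the arcs that cross $\ell$ and are incident with the $k$-th node of $I$. Then $\varphi_k(\ell)\le b$ and $\sum_k\varphi_k(\ell)\le2$.

We start with $\xi\equiv1$ and call $\lambda-|\Delta(\ell)|$ the \emph{slack} of $\ell$. In step $k$, if $\varphi_k(\ell)$ is at most the cube of the slack for every $\ell$, then the $k$-th node receives the value $0$ or $2$, each with probability $1/2$. Otherwise the node is \emph{skipped}. A step changes $\Delta(\ell)$ by $\pm d$ with equal probabilities, where $d\le2\varphi_k(\ell)$ is at most one eighth of the slack. In particular, all slacks stay positive.

Fix a gap $\ell$ and $\sigma<\lambda/4$. We claim that
\begin{equation}\label{eq:slack}
\Pr[\text{the slack of $\ell$ is ever at most }2\sigma]\le2e^{-1/(4096\sigma)}.
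\end{equation}
Let $X$ be the martingale that adds up the changes of $\Delta(\ell)$ in the steps that begin with slack at most $4\sigma$. These steps have $d\le128\sigma^3$ and $\sum d\le4$, so $\sum d^2\le512\sigma^3$ always holds. If the slack falls to $2\sigma$, then it falls there from above $3.5\sigma$ in such steps alone, and so $|X|\ge\sigma/2$ at some time. Now~\eqref{eq:slack} is Azuma's maximal inequality, obtained from the supermartingales $\exp(\eta X-\frac12\eta^2\sum d^2)$.

Next we bound the number of skipped nodes among the first $n$ nodes of $I$, for any $n\ge1$. The arcs incident with these nodes carry a total flow of at most $2bn$. Charge the flow of each such arc to both of its ends. For each power $\sigma$ of two, group the gaps greedily into at most $1+64bn/\sigma^3$ intervals, such that the nodes between any two gaps of one interval have total charge at most $\sigma^3/16$. Choose a representative of each interval. Within an interval, $\varphi_k$ varies by at most $\sigma^3/16$ for $k\le n$, and during the first $n$ steps $\Delta$ varies by at most $3\sigma^3/16$.

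Suppose that node $k\le n$ is skipped because of the gap $\ell$. Choose $\sigma$ with $\sigma^3/8<\varphi_k(\ell)\le\sigma^3$. Then $\sigma<2b^{1/3}$, and the slack of $\ell$ is less than $\sigma$. The representative $\ell'$ of $\ell$ has slack at most $2\sigma$ and $\varphi_k(\ell')\ge\sigma^3/16$. For given $\sigma$ and $\ell'$, the last inequality holds for at most $32/\sigma^3$ indices $k$. So the expected number of skipped nodes among the first $n$ is at most
\[\sum_{\sigma<2b^{1/3}}\Bigl(1+\frac{64bn}{\sigma^3}\Bigr)\frac{64}{\sigma^3}\,e^{-1/(4096\sigma)}.\]
If $b$ is small enough, this is at most $n/2$ for all $n\ge1$. By summation by parts, the skipped nodes have expected weight at most $w(I)/2$. The nodes with $\xi_i=0$ therefore have expected weight at least $w(I)/4$, and they have weight at least $w(I)/8$ with probability at least $1/7$. We repeat the procedure until this happens.
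\end{proof}

\section{Peeling trees}\label{sec:tree}

We now fix the remaining constants. Let $\gamma$ be such that $1/\gamma$ is a multiple of $100$ and
\[\gamma\le\min\{c,\ \kappa/200,\ b(\kappa)/500\}.\]
Put $L=1/(10\gamma)$, choose an integer $\rho$ with $12L2^{-\rho}\le1/4$, and let
\[\Theta=(L+1)(36\rho)^L,\qquad p=\min\Bigl\{\frac1{12M},\frac1{16\Theta}\Bigr\}.\]

We prove Proposition~\ref{prop:main} by induction on $|J|$. The case $D=0$ is trivial, so we scale to $D=1$. If $|J|\le1/p$, a single job suffices. Otherwise we take the flow $x$ from Lemma~\ref{lem:half} and use it as the capacity vector from now on. If at least half of the jobs have $x_a=0$, we are done. If not, we delete the arcs without flow and keep $n\ge|J|/4$ of the jobs, where $n$ is a power of two.

By subdividing arcs we arrange the nodes in \emph{layers}, starting with $\{s\}$ and ending with $\{t\}$, such that every arc leads from a layer to the next one. The arcs between two consecutive layers form a \emph{step}. Each job is represented by one of its pieces, and we can ensure that no step contains two jobs. An \emph{interval} is a sequence of consecutive steps. Its first and last layers are its \emph{start} and its \emph{end}. We partition the steps into $n$ intervals with one job each, the \emph{atoms}. The \emph{dyadic} intervals are the unions of atoms that arise from the whole sequence by repeated halving, and the \emph{length} of such an interval is its number of atoms.

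Fix a decomposition $\Omega$ of $x$ into $s$-$t$ paths. We regard paths as divisible, so that a set $P\subseteq\Omega$ has a \emph{mass} $\ms P$, with $\ms\Omega=1$, and has subsets of every smaller mass. The flow carried by $P$ is $x^P$. A path \emph{leaves} a node set $U$ along an arc with tail in $U$ and head outside $U$.

\subsection{Tubes and hubs}

Let $I$ be an interval and $P\subseteq\Omega$. A \emph{peeling} of $I$ for $P$ is a pair $Q,R\subseteq P$ with $\ms Q=\gamma$ and $\ms R\ge1/3$, such that no job in $I$ lies both on a path of $Q$ and on a path of $R$. If $\ms P\ge0.9$, then every atom has a peeling: let $R$ consist of the paths that avoid its job.

A \emph{peeling tree} is a rooted tree with levels $0,\dots,L$. Its vertices are called \emph{tubes}. A tube is a pair $(I,P)$ of a dyadic interval and a set of paths, its \emph{core}. The root consists of the whole network and $\Omega$. For a tube $(I,P)$ on a level less than $L$, the interval $I$ is partitioned into dyadic intervals called \emph{windows}. Each window $W$ comes with a peeling $(Q,R)$ for $P$ and gives the child $(W,P\setminus Q)$. We call $Q$ the \emph{shell} of this child. Cores on level $k$ have mass $1-k\gamma\ge0.9$. Initially, all windows are atoms.

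A \emph{twin} of a tube is a dyadic interval whose two halves are windows of the tube. Distinct twins are disjoint. Every dyadic interval that is a union of several windows contains a twin, as one sees by looking at a shortest of these windows. If we find a peeling of a twin, we \emph{refine} the tree: the twin replaces its two halves as a window, and below the new child all windows are atoms.

A \emph{hub} is a pair $(H,P)$, where $P$ is the core of a tube and $H$ is a subinterval of this tube that contains two of its twins. For a node set $U$, let $P^{\rm in}$ be the set of paths of $P$ that are in $U$ in all layers of $H$. Let $P^{\rm out}$ be the set of those that are outside $U$ in all layers of $H$.

\begin{lemma}\label{lem:hub}
Let $(H,P)$ be a hub, and suppose that the paths of $P$ that leave $U$ within $H$ have mass at most $1/5$. Then either we can refine the tree, or
\begin{equation}\label{eq:hub}
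\min\{\ms{P^{\rm in}},\ms{P^{\rm out}}\}<\gamma.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that~\eqref{eq:hub} fails, and take a layer between the two twins. The paths of $P$ that do not leave $U$ within $H$ have mass at least $0.7$. If those among them that are in $U$ in this layer have mass at least $1/3$, let them form $R$. They stay in $U$ throughout the later twin, so with $Q\subseteq P^{\rm out}$ we get a peeling of this twin. Otherwise a mass of at least $1/3$ is outside $U$ throughout the earlier twin, and we take $Q\subseteq P^{\rm in}$.
\end{proof}

We apply Lemma~\ref{lem:hub} only to sets $U$ that the algorithm has computed. If~\eqref{eq:hub} fails, the algorithm refines the tree and starts again with the new tree. In the proofs we may therefore assume~\eqref{eq:hub}.

Consider a tube on a level less than $L$, and cut its interval after the second, fourth, sixth, \dots\ twin. The nonempty pieces are called \emph{sections}. Every section contains at most two twins, and all sections but possibly the last contain exactly two. The first section and the last two sections are \emph{outer}, and the others are \emph{inner}. The \emph{position} of an inner section is its number modulo $3$, and the outer sections receive distinct positions from three further symbols. Within each section we order the windows by non-increasing length, and the \emph{rank} of a window is its place in this order.

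The \emph{label} of a child consists of the position of its section and the rank of its window. The child is called inner or outer according to its section. No two outer children have the same label. An inner child with window $W$ has a \emph{left hub}, which reaches from the start of the preceding section to the start of $W$, and a \emph{right hub}, which reaches from the end of $W$ to the end of the following section. Both have the core of the parent. For the inner children with a given label, the windows and these hubs have no step in common.

\begin{lemma}\label{lem:rank}
On each level, the tubes of rank greater than $6j$ contain at most $12\cdot2^{-j}n$ jobs.
\end{lemma}
\begin{proof}
Consider the windows of one length in a section. For each of them except the first and the last, the dyadic interval of twice the length that contains it lies in the section, and it contains a twin. There are at most two such intervals, so there are at most six windows of each length. A window of rank greater than $6j$ is thus shorter than the longest window of the section by a factor of at least $2^j$. Summing the geometric series proves the claim.
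\end{proof}

\subsection{Direct types}

Every job $a$ lies in one tube on each level. Let $e$ be the first level on which $a$ lies on a path of the shell of its tube, and let $e=L+1$ if there is no such level. The \emph{type} of $a$ consists of $e$ and the labels of its tubes on the levels $1,\dots,L$. A level is inner or outer for the type according to the corresponding label. Let $k_1<\dots<k_q$ be the inner levels greater than $1$, put $k_0=1$ and $k_{q+1}=L+1$, and define the \emph{excess}
\[E=\sum_{j=0}^q\max\{0,\ k_{j+1}-k_j-2\}.\]
The type is \emph{direct} if $e\le L$ or $E\ge c/\gamma$.

\begin{lemma}\label{lem:direct}
Let $S$ be the set of jobs of a direct type. Then $F(S)\ge c$, or we can refine the tree.
\end{lemma}
\begin{proof}
Suppose that $F(S)<c$, and compute a set $U$ with $s\in U$ and $t\notin U$ such that the arcs outside $S$ that leave $U$ have capacity less than $c$. The set $B$ of paths that use these arcs has $\ms B<c$. Say that a path is \emph{lost} in a tube if it is not in $B$, is in $U$ at the start of the tube, and is outside $U$ at its end. Such a path uses a job of $S$ in the tube.

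We construct a descending chain of tubes $\tau_k$ for $0\le k\le\min\{e,L\}$, with the labels prescribed by the type. Let $P_k$ be the core of $\tau_k$, let $Q_k$ be its shell, and let $X_k$ be the set of paths lost in it. Then $X_0=\Omega\setminus B$, and $X_k\subseteq P_k$ for $k<e$ by the definition of $e$. We will ensure that $X_k\supseteq X_{k-1}$ if $k$ is outer, and that for every $k\ge1$
\begin{equation}\label{eq:lost}
\ms{P_{k-1}\setminus(B\cup X_k)}\le2\gamma.
\end{equation}
In particular, $\ms{X_k}\ge1/2$ for all $k$.

If $k$ is outer, then all jobs of $S$ in $\tau_{k-1}$ lie in one child $\tau_k$. Every path lost in $\tau_{k-1}$ is lost in $\tau_k$, and~\eqref{eq:lost} is inherited.

If $k$ is inner, consider the children of $\tau_{k-1}$ with the prescribed label, and list their left and right hubs in order. These hubs contain no job of $S$, so~\eqref{eq:hub} applies to them, with $P=P_{k-1}$. The paths of $X_{k-1}$ are in $U$ throughout the first hub and outside $U$ throughout the last one. Hence $\ms{P^{\rm out}}<\gamma$ for the first hub and $\ms{P^{\rm out}}\ge\gamma$ for the last one. So there are consecutive hubs $H,H'$ with $\ms{P^{\rm out}}<\gamma$ for $H$ and $\ms{P^{\rm in}}<\gamma$ for $H'$. Except for a mass of $2\gamma$, the paths of $P_{k-1}\setminus B$ are in $U$ at the end of $H$ and outside $U$ at the start of $H'$. There must then be jobs of $S$ between $H$ and $H'$, so the interval between them is the window of one of our children. This child is $\tau_k$, and~\eqref{eq:lost} holds.

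Suppose $e\le L$, and let $(Q_e,R)$ be the peeling that defines $\tau_e$. The jobs of $S$ in $\tau_e$ lie on paths of $Q_e$, so $R$ is disjoint from $X_e$. Since $R\subseteq P_{e-1}$ and $\ms R\ge1/3$, this contradicts~\eqref{eq:lost}.

Suppose $e=L+1$, and fix $j$. The shells $Q_k$ with $k_j\le k<k_{j+1}$ are disjoint subsets of $P_{k_j-1}$, and $Q_k$ is disjoint from $X_k\supseteq X_{k_j}$. By~\eqref{eq:lost} for the level $k_j$, these shells lie in $B$ up to a total mass of $2\gamma$. Summing over $j$ gives $\ms B\ge\gamma E\ge c$, again a contradiction.
\end{proof}

\subsection{Lines}

For a tube $\sigma$, let $J(\sigma)$ be the set of jobs in $\sigma$ that lie only on paths of its core. A \emph{line} consists of hubs $(H_1,P_1),\dots,(H_h,P_h)$, ordered from $s$ to $t$ and without common steps, and a number $\mu\in[0.9,0.99]$. The interval between $H_i$ and $H_{i+1}$ is called \emph{link} $i$, and some of the links are designated as \emph{sites}. We require the following.
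\begin{description}
\item[(L1)] $\ms{P_i}\ge\mu$ and $\ms{P_i\cap P_{i+1}}\ge\mu-2\gamma$ for all $i$ for which these sets are defined.
\item[(L2)] If link $i$ is a site, then it is the interval of a tube $\sigma_i$ of length at most $n/2$. The parent of $\sigma_i$ has the core $P_i=P_{i+1}$, and $\ms{P_i}=\mu$.
\item[(L3)] The sets $J(\sigma_i)$ together contain at least $n/1200$ jobs.
\end{description}

\begin{lemma}\label{lem:dichotomy}
Either some direct type has at least $n/(4\Theta)$ jobs, or we can compute a line.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:rank}, at least $3n/4$ jobs have rank at most $6\rho$ on all levels, and these jobs have at most $\Theta$ types. So if the first alternative fails, at least $n/2$ jobs have a type that is not direct. Such a job has $E<10cL$, and it belongs to $J(\sigma)$ for each of its tubes $\sigma$.

Call a level $k\in\{k_1,\dots,k_q\}$ \emph{good} for such a job if $k>L/10$ and
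\begin{equation}\label{eq:good}
k_{j+1}-k_j\le2+k-k_{j+1}\qquad\text{whenever }k_{j+1}\le k.
\end{equation}
We have $L\le2(q+1)+E$, and at most $E$ levels violate~\eqref{eq:good}. So the job has at least $L/2-3E/2-1-L/10\ge L/3$ good levels. Hence some level $k^*$ is good for at least $n/6$ of these jobs. By Lemma~\ref{lem:rank}, at most $n/80$ jobs have rank greater than $60$ on level $k^*$. Among the $180$ inner labels of rank at most $60$, there is therefore one that at least $n/1200$ of our jobs have on level $k^*$.

The tubes of these jobs on level $k^*$ are the sites, and we put their left and right hubs into the line. With $\mu=1-(k^*-1)\gamma$ we have $0.9\le\mu\le0.99$, and (L2) and (L3) hold.

It remains to ensure (L1) between consecutive sites $\sigma$ and $\sigma'$. Let their lowest common ancestor be on level $j$. If $j=k^*-1$, then their hubs have the same core. Otherwise let $i+1$ be the smallest level that is at least $j+2$ and on which the ancestor of $\sigma$ is inner, where $\sigma$ counts as its own ancestor. The predecessor of $i+1$ in the sequence $k_0,k_1,\dots$ is at most $j+1$. So~\eqref{eq:good} gives $i-j\le1+k^*-i$, that is, $2i\le j+k^*+1$.

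We add the right hub of this ancestor to the line. For $i+1=k^*$ it is there already, and otherwise it comes after the right hub of $\sigma$. It lies within the ancestor of $\sigma$ on level $j+1$, in which $\sigma$ is the last site. Its core is on level $i$ and contains the core of the right hub of $\sigma$. In the same way we add the left hub of an ancestor of $\sigma'$, with a core on a level $i'$ such that $2i'\le j+k^*+1$. Both new cores are subsets of the common core on level $j$. Their intersection therefore has mass at least
\[1-j\gamma-(i-j)\gamma-(i'-j)\gamma\ge1-(k^*+1)\gamma=\mu-2\gamma.\qedhere\]
\end{proof}

\section{Shutting jobs along a line}\label{sec:line}

Fix a line. If two hubs are adjacent, we insert between them a step that joins each node to a copy of itself. Thus no link is empty.

Let link $i$ be a site, and let $P$ be the core of $\sigma_i$. Give the site the capacities $x^P$, and attach a new source to its start and a new sink to its end, again with the capacities induced by $P$. In this network $J(\sigma_i)$ is $\frac25$-safe, since $\ms P\ge0.9$ and $x_a\le1/2$ for every job. By induction and Lemma~\ref{lem:amplify}, we obtain a set $S_i\subseteq J(\sigma_i)$ with $|S_i|\ge Mp|J(\sigma_i)|$, and a flow of value $\kappa$ across the site that avoids $S_i$. Let $S$ be the union of the sets $S_i$. Then
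\begin{equation}\label{eq:sizeS}
|S|\ge Mpn/1200.
\end{equation}
By (L1) and (L2), every link $i$ can carry a flow of value $\kappa$ that avoids $S$ and respects the capacities $x^{P_i\cap P_{i+1}}$. This has the following consequence.
\begin{description}
\item[(L4)] For every node set $U$ and every link $i$, the following three quantities have sum at least $\kappa$: the mass of $P_i$ outside $U$ at the end of $H_i$; the mass of $P_{i+1}$ in $U$ at the start of $H_{i+1}$; and the $x^{P_i\cap P_{i+1}}$-capacity of the arcs of the link that leave $U$ and are not in $S$.
\end{description}
The aim of this section is to pass from $\kappa$ to $c$ while keeping a fixed fraction of $S$.

\begin{proposition}\label{prop:line}
In expected polynomial time we can refine the tree or find a set $S^*\subseteq S$ with $|S^*|\ge|S|/24$ and $F(S^*)\ge c$.
\end{proposition}

The hubs and the sites are called \emph{stations}, and $P_i$ is regarded as the core of the station formed by site $i$. We would like to treat each station as a single node. By~\eqref{eq:hub} this is correct up to an error of $\gamma$ per hub, but such errors could add up along the line. We use traps to remove them.

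\subsection{Traps}

Let $N^+$ be the part of the network from the end of $H_1$ to the end of $H_h$, without the arcs of $S$. It has the capacities $x^{P_i}$ in $H_i$ and $x^{P_i\cap P_{i+1}}$ in link $i$. For every site $i$ we attach a \emph{copy} of the site, in which the arcs of $S_i$ are present. The copy has the capacities $x^{P_i}$ and shares only its first layer with the original. For $1\le i<h$, \emph{segment} $i$ consists of the nodes after the end of $H_i$, up to and including the end of $H_{i+1}$, together with the new nodes of the copy if link $i$ is a site. The stations of segment $i$ are $H_{i+1}$ and, if it exists, site $i$.

A \emph{forward trap} is a set $Z$ of nodes from the segments. For a station $\sigma\ne H_1$, let $G_\sigma(Z)$ be the set of paths of its core that are in $Z$ in all layers of $\sigma$ except possibly the first. For a site, this condition refers to the copy. We put $G_{H_1}(Z)=\varnothing$ and define
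\begin{itemize}
\item $m_i$ as the mass of the paths of $P_i$ that are in $Z$ at the end of $H_i$, so that $m_1=0$;
\item $d_i$ as the capacity of the arcs of $N^+$ whose head is in $Z$ and in segment $i$, and whose tail is not in $Z$;
\item $g_i$ as the sum of $\ms{G_\sigma(Z)}$ over the stations of segment $i$.
\end{itemize}
The paths of $P_i$ that meet $Z$ in the copy of site $i$ have mass at most $m_i+d_i$. Therefore
\begin{equation}\label{eq:gain}
g_i\le m_i+m_{i+1}+d_i.
\end{equation}
The \emph{value} of the trap is $\Psi(Z)=\sum_i(g_i-7d_i)$. The trap is \emph{admissible} if $m_i\le\kappa/4$ for all $i$. It is \emph{tidy} if it is admissible and its value cannot be increased by removing all its nodes in some consecutive segments. At most $h$ such removals make an admissible trap tidy.

\begin{lemma}\label{lem:tidy}
For a tidy trap, either we can refine the tree, or $m_i\le32\gamma$ and $d_i\le86\gamma$ for all $i$.
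\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:contract}
m_{i+1}\le\gamma+d_i.
\end{equation}
This is clear if $d_i\ge\kappa/4$. Otherwise let $U$ be the complement of $Z$. By (L4), the hub $H_{i+1}$ has $\ms{P_{i+1}^{\rm in}}\ge\kappa-m_i-d_i\ge\gamma$, and so $\ms{P_{i+1}^{\rm out}}<\gamma$ by~\eqref{eq:hub}. Every other path that is in $Z$ at the end of the hub enters $Z$ within the hub. This proves~\eqref{eq:contract}.

Let $j,\dots,k$ be a maximal run of indices with $m_i>2\gamma$, and put $\Sigma=m_j+\dots+m_k$. By~\eqref{eq:contract} we have $d_{j-1}+\dots+d_{k-1}\ge\Sigma/2$. By~\eqref{eq:gain}, the segments $j-1,\dots,\min\{k,h-1\}$ contribute at most
\[2\Sigma+4\gamma-6\cdot\Sigma/2=4\gamma-\Sigma\]
to $\Psi(Z)$. Removing them from $Z$ affects only one other term: $d_{k+1}$, if it exists, grows by at most $2m_{k+1}\le4\gamma$. So the value increases by at least $\Sigma-32\gamma$. As $Z$ is tidy, $\Sigma\le32\gamma$.

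It follows that segment $i$ contributes at most $64\gamma-6d_i$, and that removing it increases $d_{i+1}$ by at most $64\gamma$. Hence $6d_i\le512\gamma$.
\end{proof}

In particular, a tidy trap has $\ms{G_\sigma(Z)}\le118\gamma$ for every station. Moreover, in the copy of each site, the paths that meet $Z$ have mass at most $118\gamma$.

\emph{Backward traps} are defined in the same way after reversing all arcs. The stations of the backward segment $i$ are $H_i$ and, if it exists, site $i$. The properties of a line and Lemma~\ref{lem:hub} are invariant under reversing the arcs and replacing $U$ by its complement. So Lemma~\ref{lem:tidy} also holds for backward traps.

\subsection{Proof of Proposition~\ref{prop:line}}

We maintain a tidy forward trap $Z^+$ and a tidy backward trap $Z^-$, both initially empty. In each round we propose a set $S^*$ of the required size. If $F(S^*)<c$, we refine the tree or increase the value of one of the traps by at least $c$. Since the value of a trap is at most $2h$, there are $O(h)$ rounds.

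A path \emph{stops} at a station $\sigma$ if it belongs to the core of $\sigma$ but not to $G_\sigma(Z^+)\cup G_\sigma(Z^-)$. Let $S^+$ be the set of jobs of $S$ that lie on a path of $G_\sigma(Z^+)$, where $\sigma$ is the site of the job. Define $S^-$ in the same way, and put $S^0=S\setminus(S^+\cup S^-)$. Every path through a job of $S^0$ stops at the site of this job. One of the three sets has at least $|S|/3$ elements.

The following notation is used whenever a proposed set $S^*\subseteq S$ has $F(S^*)<c$. We compute a set $U$ with $s\in U$ and $t\notin U$ such that the \emph{cut arcs}, that is, the arcs outside $S^*$ that leave $U$, have capacity less than $c$. The hubs contain no job of $S$, so~\eqref{eq:hub} applies to all of them. Call $H_i$ an \emph{in-hub} if $\ms{P_i^{\rm out}}<\gamma$. Otherwise it is an \emph{out-hub}, and $\ms{P_i^{\rm in}}<\gamma$. There are no jobs of $S$ before $H_1$ or after $H_h$. Hence $\ms{P_1^{\rm in}}\ge\mu-c$ and $\ms{P_h^{\rm out}}\ge\mu-c$, so $H_1$ is an in-hub and $H_h$ is an out-hub. An index $i$ is a \emph{descent} if $H_i$ is an in-hub and $H_{i+1}$ is an out-hub, and an \emph{ascent} in the opposite case.

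\paragraph{Case 1: $|S^+|\ge|S|/3$ or $|S^-|\ge|S|/3$.}
By symmetry assume the former, and propose $S^*=S^+$. Suppose that $F(S^*)<c$, and let $i$ be a descent. If link $i$ is a site, then the jobs of $S^+$ in it have their heads in $Z^+$ in the copy. So whether or not the link is a site, paths of $P_i\cap P_{i+1}$ of mass at least $\mu-120\gamma$ use no job of $S^+$ in this link. Except for a mass of $2\gamma$, they are in $U$ somewhere in $H_i$ and outside $U$ somewhere in $H_{i+1}$, and so they use a cut arc. This contradicts $\mu-122\gamma>c$. In this case we therefore succeed or refine the tree.

\paragraph{Case 2: $|S^0|\ge|S|/3$.}
We add $s$ as a first and $t$ as a last station, and all paths stop there. For stations $\sigma$ before $\sigma'$, consider the mass of the paths for which $\sigma$ and $\sigma'$ are consecutive stops. These numbers form a flow of value $1$ on the stations. By (L1) and Lemma~\ref{lem:tidy}, it is at least $\mu-2\gamma-4\cdot118\gamma\ge\mu-500\gamma$ between any two neighbouring stations. We subtract $\mu-500\gamma$ from all these arcs between neighbours. The resulting flow $y$ has value $1-\mu+500\gamma\ge1/100$. By (L2), its inflow at each site is at most $500\gamma\le b(\kappa)$.

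Apply Lemma~\ref{lem:thin} with $\lambda=\kappa$ to the set of sites, where site $i$ has the weight $|S^0\cap S_i|$. Call a site \emph{active} if it receives $\xi=0$. We propose the set $S^*$ of the jobs of $S^0$ in active sites, so that $|S^*|\ge|S|/24$.

Suppose that $F(S^*)<c$. The \emph{in-stations} are $s$, the in-hubs, and the sites that follow an in-hub. All other stations are \emph{out-stations}. Let $u_i$ be the capacity of the cut arcs between the start of $H_i$ and the end of $H_{i+1}$, so that $\sum_iu_i<2c$. For a descent $i$, (L4) gives $\kappa\le2\gamma+u_i$, and hence $u_i\ge\kappa/2\ge\gamma$. So the number $r$ of descents is at most $4c/\kappa$, and there are $r-1$ ascents. Call $i$ \emph{irregular} if $u_i\ge\gamma$ or $i$ is an ascent, and \emph{regular} otherwise. There are at most $4c/\gamma$ irregular indices.

Let $Y$ be the total flow of $y$ on the arcs that lead from an in-station to an out-station and are not incident with an active site. We bound $Y$ from both sides.

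\emph{Lower bound.} Put $y'_{\sigma\sigma'}=\xi_\sigma\xi_{\sigma'}y_{\sigma\sigma'}$. Across every gap between neighbouring stations, the total of $y'$ differs from the value of $y$ by at most $\kappa$. Add these totals for the $r$ gaps from an in-station to an out-station, and subtract them for the $r-1$ gaps of the opposite kind. An arc is counted with coefficient $1$ if it leads from an in-station to an out-station, and with a nonpositive coefficient otherwise. As $y'\le4y$ and $y'$ vanishes at the active sites,
\begin{equation}\label{eq:Ylower}
4Y\ge\frac1{100}-(2r-1)\kappa\ge\frac1{100}-8c,\qquad\text{that is,}\qquad Y\ge2498c.
\end{equation}

\emph{Upper bound.} A path is \emph{misplaced} at an in-station if it stops there and is outside $U$ in all layers of the station. It is misplaced at an out-station if it stops there and is in $U$ in all layers. No path is misplaced at $s$ or $t$. Let $E^+$ be the sum of the misplaced masses at the in-stations of the regular forward segments, not counting active sites. Define $E^-$ in the same way for the out-stations of the regular backward segments.

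Consider a path with consecutive stops at an in-station $\sigma$ and an out-station $\sigma'$, neither of which is an active site. If it is misplaced at neither, then it leaves $U$ somewhere between the start of $\sigma$ and the end of $\sigma'$. It uses no job of $S^*$ there, because it would have to stop at the site of this job. So it uses a cut arc. Different such pairs of stops of one path give different cut arcs, and the total contribution to $Y$ is less than $c$.

The rest of $Y$ is accounted for by $E^+$, by $E^-$, and by the following two terms. The sites with an irregular index carry at most $500\gamma\cdot4c/\gamma=2000c$ units of $y$. The hubs not covered by $E^+$ or $E^-$ are $H_1$, $H_h$, and at most two hubs for each irregular index. The misplaced mass at each of them is less than $\gamma$, which gives at most $2\gamma+8c\le10c$ in total. Thus
\[Y\le2011c+E^++E^-.\]
By~\eqref{eq:Ylower}, one of $E^+$ and $E^-$ is at least $200c$.

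\emph{Improving a trap.} Suppose that $E^+\ge200c$. The other case is the same with the arcs reversed and $U$ replaced by its complement. We define a forward trap $Z$. In each regular segment $i$ for which $H_i$ and $H_{i+1}$ are in-hubs, $Z$ contains all nodes outside $U$. This includes the corresponding nodes of the copy, unless the site is active. In all other segments $Z$ is empty.

For a segment $i$ that is used, the masses of $P_i$ and $P_{i+1}$ outside $U$ at the ends of their hubs are at most $\gamma+u_i\le2\gamma$. Hence all $m_i(Z)$ are at most $2\gamma$. The trap $Z^+\cup Z$ is therefore admissible, because $34\gamma\le\kappa/4$.

An arc of $N^+$ that enters $Z$ from a node of $U$ is a cut arc or a copy of one, so these arcs have capacity at most $2c$. Any other arc entering $Z$ starts at the end of $H_i$, where $i$ is the first segment of a maximal run of used segments. For each run these arcs have capacity at most $4\gamma$. Since $H_h$ is an out-hub, every run is followed by an irregular index. Thus
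\[\sum_id_i(Z)\le2c+4\gamma\cdot4c/\gamma=18c.\]

A path that is counted in $E^+$ at a station $\sigma$ belongs to $G_\sigma(Z)$. It does not belong to $G_\sigma(Z^+)$, because it stops at $\sigma$. The sets $G_\sigma$ are monotone in the trap, and the numbers $d_i$ are subadditive. So
\[\Psi(Z^+\cup Z)\ge\Psi(Z^+)+E^+-7\cdot18c\ge\Psi(Z^+)+c.\]
We replace $Z^+$ by $Z^+\cup Z$, make it tidy, and begin the next round. This completes the proof.\qed

\section{Proof of Proposition~\ref{prop:main}}\label{sec:proof}

Algorithm~\ref{alg:main} summarizes the inductive step after the preparations at the beginning of Section~\ref{sec:tree}.

\begin{algorithm}[htb]
\caption{Shutting a constant fraction of the jobs}\label{alg:main}
\begin{tabbing}
.....\=.....\=.....\=.....\=\kill
Build the peeling tree in which all windows are atoms\\
\textbf{repeat}\\
\> \textbf{if} a direct type has at least $n/(4\Theta)$ jobs \textbf{then}\\
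\> \> return these jobs or refine the tree (Lemma~\ref{lem:direct})\\
\> \textbf{else}\\
\> \> compute a line (Lemma~\ref{lem:dichotomy})\\
\> \> \textbf{for} every site whose tube has no stored set \textbf{do}\\
\> \> \> compute $S_i$ recursively (Lemma~\ref{lem:amplify}) and store it with the tube\\
\> \> return $S^*$ or refine the tree (Proposition~\ref{prop:line})
\end{tabbing}
\end{algorithm}

Every returned set leaves a flow of at least $c$. In the first branch its size is at least $n/(4\Theta)\ge|J|/(16\Theta)\ge p|J|$. In the second branch, by~\eqref{eq:sizeS}, its size is at least
\[\frac1{24}\cdot\frac{Mp}{1200}\cdot\frac{|J|}4\ge p|J|.\]
So the induction preserves both $c$ and $p$. It remains to show that the algorithm terminates in expected polynomial time.

The windows of a tube only grow, so a tube receives a child with a given window at most once. Over the whole run, a tube is therefore identified by its chain of at most $L$ nested dyadic intervals. The number of tubes of length $n/2^j$ that are ever created is at most
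\[(L+1)2^j(j+1)^L\le(L+1)2^{j(L+1)}.\]
Every refinement creates a new tube, so there are polynomially many iterations. Each tube with $j\ge1$ causes at most $12M$ recursive calls, each with at most $n/2^j$ jobs, and no other calls are made.

The recursion has depth at most $\log_2n$. The network of a site is already layered, with at most one job per step, so no further subdivision is needed in the recursion. Each level of recursion only adds a source and a sink. After the initial scaling, all flows can be computed with prescribed constant values, and all path sets are obtained by subtraction and by taking subsets of constant mass. Hence each level of recursion multiplies the common denominator of all numbers by at most a constant. All subproblems therefore have polynomial size.

Let $\tau(n)$ be the largest expected run-time of a subproblem with at most $n$ jobs. For a polynomial $\Pi$ in the size of the original input, we have
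\[\tau(n)\le\Pi+12M(L+1)\sum_{j\ge1}2^{j(L+1)}\,\tau(n/2^j),\]
where the sum runs over $2^j\le n$. Choose a constant $a$ with $12M(L+1)\sum_{j\ge1}2^{j(L+1-a)}\le1/2$. Then $\tau(n)\le2\Pi n^a$ by induction. This proves Proposition~\ref{prop:main}, and with it Theorems~\ref{thm:structure} and~\ref{thm:scheme}.\qed

\begin{remark}
Two questions remain open. The first is the best exponent $C$ in Theorem~\ref{thm:structure}, for which we only know the lower bound $1$. The second is whether the term $\ln K$ in Corollary~\ref{cor:demand} can be removed. This would mean that every $D$-safe set can be partitioned into a number of groups that depends only on $\eps$, each leaving a flow of $(1-\eps)D$. Repeated use of Theorem~\ref{thm:structure} covers all but a $\delta$ fraction of the jobs with $O(\eps^{-C}\log(1/\delta))$ such groups.
\end{remark}

\end{document}
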